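# Who heard it first? A phase transition in the privacy of gossip without a common clock

Claude

*Autonomous unpublished manuscript*

## Abstract

The known limits on the source privacy of gossip in complete graphs rest on one attack: accuse the first node that contacts a curious node. This attack requires comparing events that take place at different nodes. What happens if each curious node only knows the order of its own messages? We answer this question for the protocol of Bellet, Guerraoui and Hendrikx, in which a node stays active with probability $s$ after each message, when a fraction $p$ of the $n$ nodes are curious. Privacy undergoes a phase transition at $s+p=1$. If $s+p\le1$, every list of $o(n)$ suspects misses the source with probability tending to one. The protocol is then $(\epsilon,\delta)$-differentially private for every $\delta>0$ and all large $n$, with $\epsilon$ independent of $n$, which no gossip protocol achieves when the global order is known. If $s+p>1$, the source is exposed with probability $\theta=(s+p-1)/(sp)$. A list of constant length comes arbitrarily close to this success probability, and no list of sublinear length exceeds it in the limit. The same $\theta$ is the optimal limiting $\delta$ whenever $\epsilon$ and $\ln n-\epsilon$ tend to infinity. Both sides are governed by the cluster of curious nodes that the rumor reaches from the source through curious nodes only.

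## 1 Introduction

In a *gossip protocol*, nodes that know a rumor pass it on to randomly chosen peers. Bellet, Guerraoui and Hendrikx [4] asked how well this randomness protects the node that started the rumor against $f=pn$ *curious* nodes in a complete graph. They studied protocols with a *muting parameter* $s$, the probability that a node keeps emitting after it sends a message. The spreading time is $O(\log(n)/s)$, while privacy improves as $s$ decreases. Privacy cannot improve beyond a fixed level, however: every $(\epsilon,\delta)$-differentially private gossip protocol has $\delta\ge p-O(e^\epsilon/n)$.

The reason is that the very first message reaches a curious node with probability $p$. To exploit this, the adversary must know which curious node heard the rumor first. The model of [4] withholds the times at which messages are sent, because exchanges are local and asynchronous, but it reveals the relative order of all messages received by curious nodes. In an asynchronous system, even this order may be unavailable [14]. Consider an investigator who collects logs without timestamps after the dissemination, or who asks a sample of people who told them a story. Each witness has a first informant, so there are $f$ candidates for the first message.

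This paper determines how much such *local logs* reveal. Two answers are plausible. The start of the dissemination could be lost among the many messages that come first in some log. Alternatively, since curious nodes also talk to each other, the adversary could piece enough of the order back together. We show that the first answer is right when $s+p\le1$, and that the second holds with positive probability when $s+p>1$.

More precisely, privacy is described by a single *exposure probability*, given in Table 1. It is the limiting success probability of the best list of $K$ suspects, for all $1\ll K\ll n$. It is also the smallest limiting $\delta$, for all $\epsilon$ such that $1\ll e^\epsilon\ll n$.

| Order known to the adversary | Exposure probability | $s=0$ | $s=0.9$ | $s=0.95$ | $s=1$ |
|---|---|---|---|---|---|
| Global, as in [4] (Proposition 11) | $\dfrac{p}{1-s+sp}$ | 0.10 | 0.53 | 0.69 | 1 |
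| Local (Theorem 3) | $0$ if $s+p\le1$, otherwise $\dfrac{s+p-1}{sp}$ | 0 | 0 | 0.53 | 1 |

**Table 1.** Exposure probabilities as $n\to\infty$. Numerical values are for $p=0.1$.

The result has two consequences. First, against local logs, the exposure probability vanishes without a small muting parameter. With 10% of curious nodes, it is enough that nodes mute after one message in ten. Second, standard push ($s=1$) gains nothing in exposure probability from the loss of the global order. It was shown in [4] that push is not differentially private for constant $\epsilon$. We extend this to all $\epsilon\le\ln n-\omega(1)$, using only the first entry of each log.

The threshold comes from percolation. When the source informs a curious node, which informs further curious nodes, these transmissions can be linked together from the logs. If this cluster dies out, we show that a linear number of identical clusters appear later, and that exchanging any of them with the first leaves the logs unchanged. If it survives, its head start makes it one of the largest clusters at the end of the execution.

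Section 2 reviews related work and Section 3 defines the model. Section 4 states the results and Section 5 proves them, with three estimates deferred to Appendix B. Appendix A treats stronger adversaries, including one that also records the messages sent by curious nodes.

## 2 Background and Related Work

### 2.1 Private Gossip

Accusing the first observed sender is the basic attack in the analyses of Crowds [16] and Dandelion [8]. Differential privacy for the source of a gossip was introduced in [4], and extended to general graphs by Jin, Huang and Dai [13] and by Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych [12]. The latter prove that pure differential privacy requires $\epsilon\ge\ln(f-1)$, and establish trade-offs with the dissemination time for cobra walks and Dandelion. In all of these works, the adversary can order observations made at different places.

### 2.2 Locating the Source

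A source can be estimated from the set of informed nodes [17] or from arrival times at sensors [15]. Berenbrink et al. [5] find a phase transition for independent cascades on trees, observed through a snapshot of the active nodes.

Closer to our setting, Bubeck, Devroye and Lugosi [9] show that the root of an unlabeled random recursive tree lies, with probability close to one, in a list of constant size. Crane and Xu [10] use exchangeability to compute the posterior law of the root. Recent work allows spurious edges [7, 11], and Bhamidi and Sakanaveeti [7] percolate the observed graph as a step of their algorithm. In these root-finding problems, all edges of the tree are present in the observation. Here, a constant fraction of the edges are missing and nodes stop transmitting. It is the combination of the two that can make root finding impossible.

### 2.3 Percolation and Branching Processes

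For $s=1$, the tree of first transmissions is a random recursive tree, whose percolation clusters are well understood [2, 3]. When edges are kept with a fixed probability $p$, the root cluster and the largest clusters all have size of order $n^p$ [3]. This fact is the idea behind our attack. We prove the corresponding estimates in the presence of muting and reactivation, up to the end of the execution.

We also use two established constructions: the decomposition of an epidemic into independent traceable clusters, as in Bertoin [6], and the coupling of an epidemic with a branching process by means of ghosts, as in Ball and Donnelly [1].

## 3 A Model of Gossip Privacy with Local Logs

### 3.1 Inputs and Outputs

Let $V$ be a set of $n$ nodes, split into a set $\mathcal C$ of $f=pn$ curious nodes and a set $\mathcal H$ of *honest* nodes. The parameters $p\in(0,1)$ and $s\in[0,1]$ are fixed as $n$ grows, and all constants may depend on them.

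The input is the source $u\in\mathcal H$. The protocol is Algorithm 1 of [4]. It maintains a set $A_t$ of active nodes and a set $I_t$ of informed nodes, with $A_0=I_0=\{u\}$. Until all nodes are informed, it repeats the following step.

1. A sender is chosen uniformly among the active nodes.
2. With probability $1-s$ the sender *mutes*, that is, it leaves the active set.
3. The sender tells the rumor to a uniform node of $V$, which becomes or remains active and informed.

Our only change to the model concerns the output.

**Assumption 1 (Local logs).** *The log of a curious node lists the senders of all the messages it received, in order of reception. The adversary observes the family $S$ of the $f$ logs, indexed by $\mathcal C$.*

The adversary knows $n$, $s$ and $\mathcal C$, and is computationally unbounded. We write $P_u$ for probabilities when the source is $u$, and $P$ when the source is uniform in $\mathcal H$.

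### 3.2 Privacy Definitions

We use two measures of privacy. The first is the smallest $\delta$ for which the protocol is $(\epsilon,\delta)$-differentially private:
$$\delta_n(\epsilon)=\max_{u\ne w\in\mathcal H}\ \sup_E\ \big(P_u(S\in E)-e^\epsilon P_w(S\in E)\big).$$
The second is the success probability of the best list of at most $K$ suspects:
$$\pi_n(K)=\sup_{\mathcal L}P\big(\text{the source belongs to }\mathcal L(S)\big),$$
where $\mathcal L$ maps outputs to sets of at most $K$ honest nodes. For this protocol, each measure controls the other.

**Lemma 2.** *For all $K\ge1$ and $\epsilon\ge0$,*
$$\delta_n(\epsilon)\ge\pi_n(K)-\frac{e^\epsilon K}{n-f-1}.$$
*If $s<1$ and $e^\epsilon=\frac{n}{(1-s)K}$, then also $\delta_n(\epsilon)\le\pi_n(K)+1/K$.*

*Proof.* For the first bound, average the inequality $P_u(u\in\mathcal L(S))\le e^\epsilon P_w(u\in\mathcal L(S))+\delta_n(\epsilon)$ over the pairs $u\ne w$, and use $\sum_uP_w(u\in\mathcal L(S))\le K$.

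For the second, let $\mathcal L(S)$ be the set of nodes whose posterior probability under $P$ exceeds $1/K$. It has at most $K$ elements. By symmetry, $P_u(u\in\mathcal L(S))$ does not depend on $u$, so it is at most $\pi_n(K)$. Therefore
$$P_u(S\in E)\le\pi_n(K)+\frac1K\sum_{v\in\mathcal H}P_v(S\in E).$$

We bound the sum with the restart argument that [4] uses for prediction uncertainty. For each $v\in\mathcal H$, with probability $(1-s)/n$, a source $w$ mutes at the first step and sends its message to $v$. No log records this message. The rest of the execution is distributed as an execution with source $v$, except that it stops earlier if $w$ would have been the last node informed. By symmetry, $\sum_vP_v(w\text{ is informed last})\le1$. Hence
$$P_w(S\in E)\ge\frac{1-s}{n}\Big(\sum_{v\in\mathcal H}P_v(S\in E)-1\Big).$$
Combining the last two displays gives the result. ∎

## 4 The Privacy Threshold

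### 4.1 Main Results

Let $\beta=s+p-1$. Set $\theta=0$ if $\beta\le0$, and $\theta=\beta/(sp)$ otherwise.

**Theorem 3 (Exposure probability).** *For every $\eta>0$ there are constants $K$ and $\epsilon$ such that, for all large $n$,*
$$\theta-\eta\le\pi_n(K)\le\pi_n(n/K)\le\theta+\eta$$
*and*
$$\theta-\eta\le\delta_n(\ln n-\epsilon)\le\delta_n(\epsilon)\le\theta+\eta.$$

Since $\pi_n$ and $\delta_n$ are monotone, both are asymptotically constant over the whole intermediate range. An adversary that does not find the source among its first few suspects gains almost nothing until it investigates a constant fraction of the network. Moreover, $\pi_n(1)\ge\pi_n(K)/K$. A single guess therefore succeeds with probability bounded away from zero if and only if $s+p>1$.

The critical case $s+p=1$ belongs to the private phase. Strictly below the threshold, we obtain polynomial rates.

**Theorem 4 (Privacy below the threshold).** *If $s+p<1$, there are constants $M,\kappa>0$ such that*
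$$\pi_n(K)\le M(K/n)^\kappa\quad\text{for }K\ge1,\qquad\qquad\delta_n(\epsilon)\le Me^{-\kappa\epsilon}\quad\text{for }0\le\epsilon\le\tfrac12\ln n.$$

Thus $\epsilon=O(\log(1/\delta))$ suffices for large $n$, and the best guess succeeds with probability $O(n^{-\kappa})$. With the global order, that probability is at least $p$ for every protocol.

### 4.2 Clusters

We realize the protocol inside a continuous-time branching process, which starts from one active *individual*. Each active individual gives birth at rate 1 to a new active individual. At each of these births, the parent mutes forever with probability $1-s$. Individuals are numbered $0,1,2,\dots$ in order of birth. They carry independent *labels*, uniform in $\mathcal H$ for individual $0$ and uniform in $V$ for the others. The *type* of an individual, honest or curious, is that of its label.

A newborn is a *ghost* if its parent is a ghost, or if its label is held by an active non-ghost individual once the parent has decided whether to mute. The active non-ghost individuals then have distinct labels. Read each birth with a non-ghost parent as a message from the parent's label to the child's label. These messages form an execution of the protocol, continued forever, whose active nodes are the labels of the active non-ghost individuals.

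**Lemma 5.** *Individual $i$ is a ghost with probability at most $2i/n$.*

*Proof.* Let $\phi_i$ be the proportion of ghosts among the active individuals after $i$ births. Reveal the next birth in two stages. First, let the child inherit the status of its parent, which is a uniform active individual. If the parent mutes, the proportion is unchanged. Otherwise this is a step of a Pólya urn, which preserves its expectation.

Second, draw the label. If there are now $N$ active individuals, the label turns the child into a ghost with probability at most $N/n$, and this raises the proportion by $1/N$. Thus $\mathbb E\phi_i\le i/n$. Individual $i\ge1$ is a ghost with probability at most $\mathbb E\phi_{i-1}+i/n$. ∎

Now cut the edge between every honest individual and its parent, whether or not they are ghosts. We call the resulting components *clusters*. Each has an honest root, and its other members are curious. We attach three quantities to a cluster.

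- Its *shape* is the tree formed by its members and all their children, with types marked and siblings ordered by birth.
- Its *length* is the number of edges of its shape. This is at least the number of members.
- Its *duration* is the time from the birth of the root until all members have muted.

When clusters are listed in order of birth of their roots, the pairs (shape, duration) are independent and identically distributed. Indeed, the first $i$ clusters, with the birth times of their children, determine which individual is the next root, and that root starts an independent copy of the process.

Let $\ell$ be the length of the source's cluster. At each birth by a member, the number of active members increases by one with probability $sp$, decreases by one with probability $(1-s)(1-p)$, and is otherwise unchanged. This random walk starts at 1, has drift $\beta$, and hits 0 at step $\ell$. The gambler's ruin formula and Hoeffding's inequality give
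$$P(\ell=\infty)=\theta,\qquad\qquad P(\ell>k)\le e^{-\beta^2k/2}\quad\text{if }\beta<0.\tag{1}$$

This explains Table 1. With the global order, the source is exposed when its cluster contains a curious individual. With local logs, it is exposed when its cluster is infinite.

## 5 Hiding and Finding the Source

### 5.1 A Finite Cluster Hides the Source

**Proposition 6.** *Let $s<1$. There is a constant $b>1$ such that, for all $n$, all integers $k\ge1$ and all $K\ge1$,*
$$\pi_n(K)\le P(\ell>k)+9(2/e)^k+4b^{8k}K/n.$$

*Proof.* We first show that clusters of the same shape can be exchanged, and then count them.

**(Exchanging clusters)** Fix an integer $m<n-1$. Call an individual among $0,\dots,m$ *spoiled* if it is a ghost or shares its label with another individual among $0,\dots,m$. By Lemma 5, each is spoiled with probability at most $3m/n$. A cluster is *sealed* if all its members have muted by the $m$-th birth and none of them is spoiled.

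Let $\Sigma$ be the state of the protocol just after the $m$-th birth, consisting of the active set, the informed set and the logs. The protocol has not terminated at that point. Given $\Sigma$, the final output $S$ is independent of the source.

Suppose that two distinct sealed clusters have the same shape. Let $g$ be the permutation of $V$ that exchanges the labels of corresponding members and fixes all other nodes. It preserves $\mathcal C$. It also fixes $\Sigma$, for the following reasons.

- The labels of the members are all informed and inactive.
- The log of a curious member has exactly one entry, the label of its parent, which belongs to the same cluster.
- No other log mentions a member, because all curious children of members are members.

The joint law of the source and $\Sigma$ is invariant under permutations that preserve $\mathcal C$. The posterior law of the source given $\Sigma$ is therefore constant on each orbit of the group of such permutations that fix $\Sigma$. A node whose orbit has at least $N$ elements has posterior probability at most $1/N$.

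Let $\mathcal G_N$ be the event that the source's cluster is sealed and that at least $N$ sealed clusters have its shape. On $\mathcal G_N$, the orbit of the source has at least $N$ elements. Consequently,
$$\pi_n(K)\le P(\mathcal G_N^c)+K/N.\tag{2}$$

**(Choice of parameters)** Let $\rho=\min(p,1-p)\min(s,1-s)$, omitting the second factor if $s=0$. Take $b=\lceil16/\rho\rceil$ and $L=b^k$. The proposition is trivial if $n<L^6$. Otherwise, set
$$j=\lfloor n/L^6\rfloor\ge\frac{n}{2L^6},\qquad m=L^2j,\qquad N=j/L.$$

Each edge of a shape specifies one type and one muting decision. Every possible shape of length at most $k$ thus has probability at least $\rho^k$, and there are at most $L$ such shapes. Given such a shape, the duration is dominated by a sum of $k$ independent exponential variables of mean 1. By the Chernoff bound, it exceeds $2k$ with probability at most $(2/e)^k<3/4$. Each of these shapes therefore occurs with duration at most $2k$ with probability at least $\rho^k/4\ge4/L$.

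**(Counting sealed clusters)** We exclude five events.

1. *The source's cluster has length above $k$ or duration above $2k$.* This has probability at most $P(\ell>k)+(2/e)^k$.

2. *For some possible shape of length at most $k$, fewer than $2N$ of the first $j$ clusters have that shape and duration at most $2k$.* Each count is binomial with mean at least $4N$. Chebyshev's inequality and a union bound give probability at most $L/N\le2L^8/n$.

3. *More than $m$ individuals have been born $2k$ time units after the birth of the $j$-th root.* At that birth, the expected number of individuals is at most $j/(1-p)$. Since each gives birth at rate at most 1, the expected number $2k$ time units later is at most $e^{2k}j/(1-p)\le Lj$. The probability is at most $1/L$.

4. *At least $N$ individuals are spoiled.* Their expected number is at most $6m^2/n$, so the probability is at most $6L^5j/n\le6/L$.

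5. *The source's cluster has length at most $k$, and one of its members among $0,\dots,m$ shares its label with another individual among $0,\dots,m$.* Given the genealogy, the birth times and the types, labels are independent and uniform within their type. The probability is at most $km/(\rho n)\le Lm/n\le1/L$.

Outside these events, the source's cluster has muted by the $m$-th birth, and its members do not share their labels. By induction from the root, none of them is a ghost, so this cluster is sealed. At least $2N$ clusters of its shape have muted by the $m$-th birth, and fewer than $N$ of them contain a spoiled individual. Thus $\mathcal G_N$ holds. The result follows from (2), using $1/L\le(2/e)^k$ and $K/N\le2L^7K/n$. ∎

### 5.2 An Infinite Cluster Exposes the Source

Consider the following attack. Let every curious node point to the first sender in its log. Pointers lead to nodes that were informed earlier, so they form a forest with one tree rooted at each honest node. The adversary outputs the roots of the $K$ largest trees. This requires only the first entry of each log, and no knowledge of $s$.

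**Proposition 7.** *Let $\beta>0$. For every $\eta>0$ there is a constant $K$ such that, for all large $n$, this list contains the source with probability at least $\theta-\eta$.*

These trees differ from the clusters of Section 4.2, because a muted node may be reactivated and gain new children. We therefore analyze them directly in the protocol. We let it run forever, which does not change the forest.

Let $D_v(t)$ be the tree of $v\in\mathcal H$ after $t$ steps, with $D_v(t)=\emptyset$ while $v$ is uninformed. Write
$$z_v(t)=|D_v(t)|,\qquad a_v(t)=|D_v(t)\cap A_t|,\qquad\alpha_t=|A_t|,\qquad U_t=n-|I_t|.$$
Note that $1\le\alpha_t\le|I_t|\le t+1$ and that $0<\beta<1$. Set
$$T=\lfloor\beta n/2\rfloor,\qquad d=\lceil4/\beta\rceil,\qquad\Lambda=\sum_{t<T}\frac1{\alpha_t}.$$
The variable $\Lambda$ measures the number of rounds spanned by the first $T$ steps. We show that $e^{\beta\Lambda}$ is the scale both of the source's tree, when its cluster survives, and of the largest trees. The errors in this comparison are collected in
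$$R=\sum_{t<T}\Big(\frac{t}{n\alpha_t}+\frac1{\alpha_t^2}+h_t\Big)+\sum_{t\ge T}\frac{U_t}{n\alpha_t},$$
where
$$w_t=\Big(\frac{t+1}{T+1}\Big)^\beta,\qquad h_t=\frac{w_{t+1}+(t+1)^{-1/d}}{\alpha_t}+\frac1{nw_t}.$$
We call a nonnegative random variable depending on $n$ *tight* if, for each $\eta>0$, it is below some constant with probability at least $1-\eta$ for all large $n$. The next three lemmas are proved in Appendix B.

**Lemma 8.** *The variable $R$ is tight.*

**Lemma 9 (The source's tree is large).** *For every $\eta>0$ there is a constant $t_0$ such that, for all large $n$,*
$$P_u\big(z_u(\infty)\ge e^{\beta\Lambda-t_0-R}\big)\ge\theta-\eta.$$

**Lemma 10 (Few trees are large).** *There is a constant $M$ such that the variable*
$$W=e^{-d\beta\Lambda-MR}\sum_{v\in\mathcal H}z_v(\infty)^d$$
*satisfies $\mathbb EW\le M$ for all large $n$.*

*Proof of Proposition 7.* Apply Lemma 9 with $\eta/2$. On the event of that lemma, the number of trees at least as large as the source's is at most
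$$\sum_{v\in\mathcal H}\frac{z_v(\infty)^d}{z_u(\infty)^d}\le We^{dt_0+(M+d)R}.$$
The right-hand side is tight by Lemmas 8 and 10. Choose $K$ such that it exceeds $K$ with probability at most $\eta/2$. ∎

### 5.3 Matching the Bounds

*Proof of Theorem 3.* The lower bound on $\pi_n(K)$ is trivial if $\theta=0$, and otherwise follows from Proposition 7. If $s=1$, then $\theta=1$ and both upper bounds are trivial. If $s<1$, use (1) to choose $k$ such that $P(\ell>k)+9(2/e)^k\le\theta+\eta/2$. Proposition 6 then gives $\pi_n(n/K)\le\theta+\eta$ for $K\ge8b^{8k}/\eta$.

Now take a constant $K$ for which these bounds hold with $\eta/2$. By Lemma 2,
$$\delta_n(\ln n-\epsilon)\ge\theta-\frac\eta2-\frac{e^{-\epsilon}Kn}{n-f-1},$$
which is at least $\theta-\eta$ for a large constant $\epsilon$. If $s<1$ and $e^\epsilon\ge K/(1-s)$, the same lemma gives $\delta_n(\epsilon)\le\pi_n(n/K)+K/n\le\theta+\eta$ for large $n$. ∎

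*Proof of Theorem 4.* Take $k=\lfloor\frac19\log_b(n/K)\rfloor$. If $k<1$, the bound on $\pi_n(K)$ is trivial for large $M$. Otherwise, by (1), each term in Proposition 6 is $O((K/n)^\kappa)$ for some $\kappa\in(0,1)$. For the bound on $\delta_n$, apply Lemma 2 with $K=ne^{-\epsilon}/(1-s)$, and note that $1/K\le e^{-\epsilon}$ when $\epsilon\le\frac12\ln n$. ∎

## 6 Concluding Remarks

We have determined the asymptotic privacy of gossip with muting against local logs, for every $s$ and $p$. The barrier $\delta\approx f/n$ depends on the adversary's ability to order events at different nodes. Without that ability, the exposure probability is zero exactly when a node calls, on average, at most one curious node before muting, that is, when $p/(1-s)\le1$.

These guarantees do not apply to an adversary that timestamps messages accurately, and we have not tried to make the constants practical. Two questions remain open. The first is the optimal exponent $\kappa$ in Theorem 4. The second is the location of the threshold when curious nodes also record whom they call. Appendix A.2 shows that both phases persist in that model, but leaves a gap between them.

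## A Model Extensions

The proof of Proposition 6 tolerates any additional information that is preserved when sealed clusters are exchanged. We give three applications, with $\pi_n$ and $\delta_n$ defined each time from the enlarged output.

### A.1 Global Order

For comparison, we derive the first row of Table 1. Its value agrees with the $(0,\delta)$ guarantee stated in [4].

**Proposition 11.** *If the adversary sees all messages to curious nodes in their global order, Theorem 3 holds with $\theta$ replaced by $\theta_0=p/(1-s+sp)$.*

*Proof.* Individual $0$ has a curious child with probability
$$1-\sum_{i\ge1}(1-s)s^{i-1}(1-p)^i=\theta_0.$$
For a large constant $K$, this happens within the first $K$ births with probability at least $\theta_0-\eta/2$. The first $K+1$ labels are distinct with probability $1-o(1)$. When both events hold, the source is among the first $K$ observed senders.

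For the upper bound, let $s<1$. Add to the first event in the proof of Proposition 6 the case where individual $0$ has a curious child. That event now has probability at most $\theta_0+s^k+(2/e)^k$. Outside it, the exchanged clusters are single honest nodes that appear in no observed message, so the exchange preserves the global sequence. Lemma 2 holds with the same proof, and we conclude as in Section 5.3. ∎

### A.2 Messages Sent by Curious Nodes

Suppose that each log lists, in local order, both the messages received, with their senders, and the messages sent, with their receivers. The lower bounds of Theorem 3 still hold, since the adversary knows more. There is also still a private phase for every $p$.

**Proposition 12.** *If $p(2-s-p)\le(1-s)^2$, Theorem 3 holds for these logs with $\theta=0$.*

For $p=0.1$, this covers all $s\le0.64$.

*Proof.* Redefine clusters by cutting only the edges between two honest individuals. These clusters are again independent and identically distributed, and every logged message is an edge inside a cluster. In a sealed cluster, the log of a curious member lists its parent and then its children, all of which are members. Exchanging two sealed clusters of the same shape therefore still fixes $\Sigma$.

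In the counting argument, only the third event needs a new bound, because an honest individual need not be a root. Each honest individual independently has, with probability $q=(1-p)(1-1/e)$, a first child that is honest and is born within one time unit. Such a child is a root. Let $j'=\lceil2j/q\rceil$. By Chebyshev's inequality, except with probability $2/j$, the $j$-th root is born at most one time unit after the $j'$-th honest individual. The third event thus has probability at most
$$\frac2j+\frac{e^{2k+1}j'}{(1-p)m}\le\frac2j+\frac1L$$
once $b$ is large enough. Proposition 6 follows for the new clusters, with 5 in place of 4.

It remains to check that these clusters are almost surely finite. Each individual has on average $\mu=1/(1-s)$ children. Assign to each curious member its curious children and the curious children of its honest children. This defines a nondegenerate Galton–Watson process with mean $\mu p+\mu^2p(1-p)$, which is at most 1 by hypothesis. A cluster therefore has finitely many curious members. Its other members are the root and children of curious members, so it is finite. Lemma 2 holds with the same proof, and we conclude as in Section 5.3. ∎

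### A.3 Late Monitoring

To hide from short lists, the source only needs the order of the earliest messages to be unknown.

**Proposition 13.** *Suppose that the adversary receives the local logs together with the complete ordered transcript of all messages after step $B_n$. If $K_n\to\infty$ and $K_n=o(\min(n,B_n))$, then $\pi_n(K_n)\to\theta$.*

*Proof.* The lower bound follows from Theorem 3, and the upper bound is trivial if $s=1$. For $s<1$, take $j=\lfloor\min(n,B_n)/L^6\rfloor$ in the proof of Proposition 6, and add to $\Sigma$ the number of messages sent so far. This number is at most $m\le B_n$. The enlarged output is thus independent of the source given $\Sigma$. The bound of Proposition 6 follows with $\min(n,B_n)$ in place of $n$. Let $n$ and then $k$ tend to infinity. ∎

## B Detailed Proofs

We use the notation of Section 5.2, and write $\mathbb E_t$ for expectation given the first $t$ steps.

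### B.1 The Number of Active Nodes

*Proof of Lemma 8.* We first show that for each $\eta>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\eta$,
$$U_{n^2}=0\qquad\text{and}\qquad\alpha_t\ge c\min(t+1,n)\quad\text{for all }t\le n^2.\tag{3}$$
Receivers are independent and uniform, so $\mathbb EU_t\le n(1-1/n)^t$. The first condition thus fails with probability $o(1)$.

The chain $\alpha_t$ increases by one with probability $s(1-\alpha_t/n)$ and decreases by one with probability $(1-s)(\alpha_t-1)/n$. Its drift is at least $s/2$ when $\alpha_t\le sn/2$. Let $X_t$ be its martingale part, whose increments are bounded by 2. Azuma's inequality gives
$$P\big(X_t-X_r\le-s(t-r)/4\big)\le e^{-s^2(t-r)/128}.\tag{4}$$

Suppose that $\alpha_t<\frac s4\min(t,n)$. Let $r$ be the smallest index such that $\alpha_i\le sn/2$ for all $r\le i\le t$. If $r=0$, the event in (4) occurs. If $r>0$, then $\alpha_r>sn/2-1$, so that $t-r\ge\alpha_r-\alpha_t>sn/4-1>0$, and the event in (4) occurs again. The probability that this happens for some $t\in[t_1,n^2]$ is therefore at most
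$$\sum_{t\ge t_1}e^{-s^2t/128}+n^4e^{-\Omega(n)}.$$
Choose a large constant $t_1$, and use $\alpha_t\ge1$ for $t<t_1$. This proves (3) with $c=\min(s/8,1/t_1)$.

On the event (3), the sum over $t<T$ in $R$ is bounded by a constant. Indeed, $\sum_{t<T}t/(n\alpha_t)\le1/c$, the series $\sum(t+1)^{-2}$ and $\sum(t+1)^{-1-1/d}$ converge, and comparison with integrals gives
$$\sum_{t<T}\frac{w_{t+1}}{t+1}\le\frac2\beta,\qquad\sum_{t<T}\frac1{nw_t}\le\frac1{1-\beta}.$$
On the same event, the sum over $t\ge T$ is at most $\sum_tU_t/(cn(T+1))$. This last variable has expectation at most $2/(c\beta)$, and Markov's inequality completes the proof. ∎

### B.2 The Tree of the Source

*Proof of Lemma 9.* We follow a part of the source's tree in which reactivations are ignored. Let $Q_0=\{u\}$. When the sender belongs to $Q_t$, remove it if it mutes, and add the receiver if it is a previously uninformed curious node. Other steps leave $Q_t$ unchanged. Then $Q_t\subseteq D_u(t)\cap A_t$, and $y_t=|Q_t|$ satisfies
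$$\mathbb E_ty_{t+1}=(1+g_t)y_t,\qquad\mathbb E_t(y_{t+1}-y_t)^2\le\frac{y_t}{\alpha_t},\qquad g_t=\frac{|\mathcal C\setminus I_t|/n-(1-s)}{\alpha_t}.$$
For $t<T$, we have
$$\frac{\beta}{2\alpha_t}\le\frac{\beta-t/n}{\alpha_t}\le g_t\le\frac1{\alpha_t}.\tag{5}$$

Fix an integer $J\ge2$ with $12/(\beta J)\le\eta/3$, and let $\sigma$ be the first step at which $y_t=J$. In the branching process, the source's cluster reaches $J$ active members with probability at least $\theta$. Choose $t_0$ such that this happens within $t_0$ births with probability at least $\theta-\eta/3$. With probability $1-o(1)$, the first $t_0+1$ labels are distinct, and then $y_t$ equals the number of active members for all $t\le t_0$. Thus $P_u(\sigma\le t_0)\ge\theta-2\eta/3$ for large $n$.

Condition on the history up to $\sigma$, with $\sigma\le t_0<T$. For $\sigma\le t\le T$, let
$$\Pi_t=\prod_{\sigma\le r<t}(1+g_r),\qquad Z_t=y_t/\Pi_t.$$
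Then $Z$ is a martingale started at $J$. By (5),
$$\mathbb E_t(Z_{t+1}-Z_t)^2\le\frac{y_t}{\alpha_t\Pi_{t+1}^2}\le\frac{2Z_tg_t}{\beta\Pi_{t+1}}=\frac{2Z_t}{\beta}\Big(\frac1{\Pi_t}-\frac1{\Pi_{t+1}}\Big).$$
Stop $Z$ when $|Z_t-J|\ge J/2$, or at step $T$. Before it stops we have $Z_t\le3J/2$, so the sum of these bounds telescopes and the stopped martingale has variance at most $3J/\beta$. By Chebyshev's inequality, $Z_T\ge J/2\ge1$ except with conditional probability $12/(\beta J)\le\eta/3$. In that case $z_u(\infty)\ge y_T\ge\Pi_T$, and (5) gives
$$\ln\Pi_T\ge\sum_{\sigma\le t<T}(g_t-g_t^2)\ge\beta\Lambda-t_0-R.\qquad∎$$

### B.3 The Largest Trees

*Proof of Lemma 10.* We treat the steps before and after $T$ separately.

**(Before step $T$)** The active part of a tree drives its growth, but the attack ranks trees by total size. We interpolate between the two by setting
$$Y_v(t)=a_v(t)+w_tz_v(t),\qquad\Psi_t=\sum_{v\in\mathcal H}Y_v(t)^d.$$
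Fix $t<T$ and an informed honest node $v$, and abbreviate $a_v(t),z_v(t),Y_v(t)$ to $a,z,Y$. The next increment of $Y_v$ is
$$\Delta=\Delta a+w_{t+1}\Delta z+(w_{t+1}-w_t)z.$$

The sender lies in $D_v(t)$ with probability $a/\alpha_t$. It then mutes with probability $1-s$, and adds a node to the tree with probability at most $p$. The only other way for $a$ to change is that the receiver lies in $D_v(t)$, which has probability $z/n$. Hence
$$\mathbb E_t\Delta a\le\frac{\beta a}{\alpha_t}+\frac zn,\qquad\mathbb E_t\Delta z\le\frac a{\alpha_t}.$$
By concavity, $0\le w_{t+1}-w_t\le\beta w_t/(t+1)\le\beta w_t/\alpha_t$. It follows that $|\Delta|\le3$ and
$$\mathbb E_t\Delta\le Y\Big(\frac{\beta+w_{t+1}}{\alpha_t}+\frac1{nw_t}\Big),\qquad\mathbb E_t|\Delta|\le2Y\Big(\frac1{\alpha_t}+\frac1{nw_t}\Big).$$

The binomial formula gives $(Y+\Delta)^d\le Y^d+dY^{d-1}\Delta+4^d(Y^{d-2}+1)|\Delta|$. Therefore
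$$\mathbb E_t(Y+\Delta)^d\le Y^d+dY^d\Big(\frac{\beta+w_{t+1}}{\alpha_t}+\frac1{nw_t}\Big)+2\cdot4^d\,(Y^{d-1}+Y)\Big(\frac1{\alpha_t}+\frac1{nw_t}\Big).$$
Distinguishing whether $Y\ge(t+1)^{1/d}$ shows that
$$Y^{d-1}\le(t+1)^{-1/d}Y^d+(t+1)Y.$$
We now sum over $v$, using $\sum_vY_v(t)\le2(t+1)$ and $\alpha_t,nw_t\ge1$. A newly informed honest node adds at most $2^d$ to $\Psi_{t+1}$. For some constant $M_1$, we obtain
$$\mathbb E_t\Psi_{t+1}\le\Big(1+\frac{d\beta}{\alpha_t}+M_1h_t\Big)\Psi_t+M_1(t+1)^2.\tag{6}$$

Let $G_t=\exp\sum_{r<t}(d\beta/\alpha_r+M_1h_r)$. The variable $G_{t+1}$ is determined by the first $t$ steps. Since $\alpha_r\le r+1$ and $d\beta\ge4$, we have $G_t\ge(t+1)^4$. Dividing (6) by $G_{t+1}$, taking expectations and summing yields
$$\mathbb E[\Psi_T/G_T]\le2^d+M_1\sum_{t\ge0}(t+1)^{-2}.$$

**(After step $T$)** Let $\Phi_t=\sum_{v\in\mathcal H}\max(z_v(t),1)^d$. Since $w_T=1$, we have $\Phi_T\le\Psi_T+n$. Also, $G_T\ge(T+1)^4\ge n$ for large $n$. Thus $\mathbb E[\Phi_T/G_T]$ is bounded by a constant.

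A tree of size $z\ge1$ grows at the next step with probability at most $zU_t/(n\alpha_t)$, and $z\big((z+1)^d-z^d\big)\le2^dz^d$. Informing an honest node does not change $\Phi_t$. Hence
$$\mathbb E_t\Phi_{t+1}\le\Big(1+\frac{2^dU_t}{n\alpha_t}\Big)\Phi_t.$$
It follows that
$$\frac{\Phi_t}{G_T}\exp\Big(-2^d\sum_{T\le r<t}\frac{U_r}{n\alpha_r}\Big),\qquad t\ge T,$$
is a nonnegative supermartingale. By Fatou's lemma, its limit has expectation at most $\mathbb E[\Phi_T/G_T]$. This limit is at least $W$ whenever $M\ge\max(M_1,2^d)$. Taking $M$ large enough proves the lemma. ∎
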